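# Limits of supervised oracles for contextual partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Balagopalan, Qin, Jun and Zhang (2026) reduce contextual partial monitoring to an oracle that fits outcome distributions to feedback symbols. We determine when this oracle can be replaced by an ordinary supervised one, trained on outcomes. Say that an action *isolates* an outcome if one of its symbols is produced by that outcome alone. Given a weighted maximum-likelihood oracle for a class of $K$ models, a nontrivial game has optimal regret $\Theta(\sqrt{T\log K})$ if, for each neighboring pair, the actions tied with that pair isolate every outcome. Otherwise the optimal regret is $\Theta(T^{2/3}\log^{1/3}K)$ if every outcome is isolated by some action, and $\Theta(T)$ if not. The lower bounds permit $K^{\Omega(1)}$ oracle calls. The upper bounds use $O(\log T)$ calls and discard all ambiguous feedback, so imputing labels never improves the worst-case rate. If learning parity with noise is hard, the linear lower bound extends to all polynomial-time learners, on an explicit class for which supervised learning is easy.

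## 1 Introduction

A contextual partial monitoring game is specified by a known loss matrix $L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi$ of the same size. In round $t\le T$ a context $x_t$ arrives, the learner picks an action $A_t\in[k]$, and an outcome $O_t\in[d]$ is drawn from $q^*(x_t)$. Only the symbol $\Phi_{A_tO_t}$ is shown. The unknown map $q^*$ belongs to a model class $\mathcal Q$. With $L_a$ denoting row $a$ of $L$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{gap}(A_t,q^*(x_t)),\qquad \mathrm{gap}(a,q)=L_aq-\min_bL_bq .$$

Finite games are trivial, easy, hard or hopeless, with minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2020). The following two games are easy.

**Example 1: posted prices.** A buyer's valuation is $0$, $\frac12$ or $1$. The seller posts the price $\frac12$ or $1$ and sees whether a sale occurs:
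$$L=\begin{pmatrix}1&\frac12&\frac12\\ 1&1&0\end{pmatrix},\qquad \Phi=\begin{pmatrix}\text{no}&\text{yes}&\text{yes}\\ \text{no}&\text{no}&\text{yes}\end{pmatrix}.$$
The two sale probabilities determine the valuation distribution. However, no single round certifies that the valuation was $\frac12$.

**Example 2: LLM routing with audits.** The outcome $(o_1,o_2)\in\{0,1\}^2$ records which of two models would answer wrongly. Serving model $i$ costs $o_i/2$ and shows $o_i$. An audit costs $1$ and shows both bits.

**Related work: oracles for partial monitoring.** Earlier contextual algorithms use linear or generalized linear models (Bartók and Szepesvári, 2012; Kirschner et al., 2023). Balagopalan et al. (2026) handle general classes and attain the optimal order in $T$ for non-degenerate games. They assume a *feedback oracle*, which learns from triples of context, action and symbol. In both of their experiments the informative action displays the outcome, so a standard classifier can play this role.

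In other games the oracle must learn from censored labels, and even the multinomial logistic log-likelihood can cease to be concave (Fotakis et al., 2021). The usual remedy, as in EM (Dempster et al., 1977), is to impute weighted labels and call a supervised solver. Appendix A discusses the closest results on such reductions.

How far, then, do the guarantees of Balagopalan et al. extend when only a supervised oracle is available? We answer this for every finite game.

**Contributions.** (1) We find the optimal regret with a supervised likelihood oracle, up to game-dependent constants, as a function of both $T$ and $\log|\mathcal Q|$ (Theorem 3.1). It is linear in Example 1 and of order $T^{2/3}$ in Example 2. (2) We give a matching algorithm for online and offline oracles, which allows degenerate games (Theorem 3.2). (3) Under a standard cryptographic assumption, we extend the linear lower bound to arbitrary polynomial-time learners. We do the same for the $T^{2/3}$ bound in a family of games that includes Example 2 (Theorem 4.1). To our knowledge, these are the first lower bounds separating feedback oracles from supervised likelihood oracles in partial monitoring.

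| Nontrivial game | Feedback oracle | Supervised oracle |
|---|---|---|
| locally isolating (hence easy) | $\sqrt T$ | $\sqrt T$ |
| easy, globally but not locally isolating | $\sqrt T$ | $T^{2/3}$ |
| easy, not globally isolating | $\sqrt T$ | $T$ |
| hard, globally isolating | $T^{2/3}$ | $T^{2/3}$ |
| hard, not globally isolating | $T^{2/3}$ | $T$ |

The middle column is the known rate for non-degenerate games, and the last column is proved here.

## 2 Preliminaries

**Basic notation.** The simplex on $[d]$ is $\Delta(d)$, and $q(B)=\sum_{o\in B}q_o$ for $q\in\Delta(d)$. The squared Hellinger distance is $D_{\mathrm H}^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$. It satisfies
$$\tfrac14\|u-v\|_1^2\le D_{\mathrm H}^2(u,v)\le \mathrm{KL}(u\|v).$$
Asymptotic notation hides constants that depend only on the game.

### 2.1 Structure of the game

The *cell* $\mathcal C_a$ is the set of $q\in\Delta(d)$ at which $a$ is optimal. Let $\Pi$ contain one action for each distinct loss row whose cell has dimension $d-1$. These cells cover $\Delta(d)$. We assume throughout that the game is nontrivial, that is, $|\Pi|\ge2$.

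A pair $e=\{a,b\}\subseteq\Pi$ is an *edge* if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$. We write $N_e$ for the set of actions whose loss rows are convex combinations of $L_a$ and $L_b$. In a non-degenerate game without duplicate actions, $N_e=\{a,b\}$. The next lemma is standard, and Appendix E includes a proof.

**Lemma 2.1.**

(a) For every $q\in\Delta(d)$ there is an edge $\{a,b\}$ with $L_aq\le L_bq\le L_cq$ for all $c\in\Pi\setminus\{a\}$.

(b) For every edge $e=\{a,b\}$ there is $\bar q\in\Delta(d)$ with positive entries whose set of optimal actions is $N_e$. There is also $v\in\mathbb R^d$ with $\sum_ov_o=0$ and $(L_a-L_b)v=1$.

### 2.2 Isolation

The *blocks* of action $a$ are the nonempty sets $\{o:\Phi_{ao}=\sigma\}$. Observing a symbol is the same as observing the block that contains the outcome. Action $a$ *isolates* $o$ if $\{o\}$ is one of its blocks.

**Definition 2.1 (Isolation).** A game is *globally isolating* if every outcome is isolated by some action. It is *locally isolating* if, for every edge $e$, every outcome is isolated by some action in $N_e$.

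Different outcomes may be isolated by different actions. Global and local observability ask only that loss differences lie in the linear span of the corresponding block indicators. Each isolation property therefore implies the corresponding observability property. The examples above show that the converses fail.

### 2.3 Supervised oracles

**Definition 2.2 (Likelihood oracle).** Given finitely many triples $(x_i,o_i,w_i)$ with $w_i\ge0$, the oracle returns a function $q\in\mathcal Q$ that maximizes the *score*
$$W(q)=\sum_iw_i\log q(x_i)_{o_i}.$$

The learner may invent the contexts, labels and weights. This covers soft labels, pseudo-labels, importance weights and the M-step of EM.

**Definition 2.3 (Online supervised oracle).** Before receiving each example $(x_i,o_i)$, the oracle outputs a map $\hat q_i$ from contexts to $\Delta(d)$. It has *bound* $R$ if
$$\mathbb E\sum_iD_{\mathrm H}^2\big(\hat q_i(x_i),q^*(x_i)\big)\le R$$
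for every $q^*\in\mathcal Q$ and every adaptively chosen stream in which $o_i$ has conditional law $q^*(x_i)$.

This is the oracle of Balagopalan et al. for the full-information game, stated in expectation.

## 3 Optimal regret with a supervised oracle

Consider learners that know the game, $T$, $K$ and the distribution of the i.i.d. contexts. They have unlimited computation, but reach $\mathcal Q$ only through at most $J$ calls to a likelihood oracle. Let $\mathfrak R(T,K,J)$ be their minimax expected regret. The worst case is over context distributions, classes with $|\mathcal Q|\le K$, models $q^*\in\mathcal Q$, and the oracle's rule for breaking ties.

**Theorem 3.1 (Classification).** Every nontrivial game $\mathcal G$ has constants $c_{\mathcal G},C_{\mathcal G}>0$ such that, whenever $T\ge2$, $T^{C_{\mathcal G}}\le K\le e^T$ and $\lceil\log_2T\rceil\le J\le K^{c_{\mathcal G}}$,
$$\mathfrak R(T,K,J)=\begin{cases}\Theta\big(\sqrt{T\log K}\big)&\text{if $\mathcal G$ is locally isolating,}\\ \Theta\big(T^{2/3}\log^{1/3}K\big)&\text{if $\mathcal G$ is globally but not locally isolating,}\\ \Theta(T)&\text{otherwise.}\end{cases}$$
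The lower bounds hold even if every probability assigned by every model exceeds a positive constant depending only on $\mathcal G$.

### 3.1 Efficient algorithm for isolating games

Suppose that the actions in a set $N$ isolate all outcomes. For each outcome $o$, fix an action $\iota_N(o)\in N$ that isolates it. If $A$ is uniform on $N$, the event $A=\iota_N(O)$ has probability $1/|N|$ whatever the outcome is. The learner can recognize this event, and when it occurs the learner holds an exact sample from $q^*(x)$.

> **Algorithm 1** (one round, given a prediction $\hat q\in\Delta(d)$ for $x_t$ and a parameter $\eta>0$)
>
> 1. Take the edge $e=\{a,b\}$ of Lemma 2.1(a) for $\hat q$, and let $\hat g=(L_b-L_a)\hat q$.
> 2. In a locally isolating game, set $N=N_e$ and $p=\eta/(\eta+\hat g)$. Otherwise set $N=[k]$ and $p=\min\{1,\eta\}$.
> 3. With probability $1-p$, play $a$ and discard the feedback.
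> 4. Otherwise play $A_t$ uniformly from $N$. Keep the example $(x_t,o)$ if the observed block is $\{o\}$ and $A_t=\iota_N(o)$.

Only kept examples are passed to the oracle.

**Theorem 3.2 (Regret of Algorithm 1).** Let $h=\max_e|N_e|$. For adversarial contexts and an online supervised oracle with bound $R$, a suitable $\eta$ gives
$$\mathbb E\,\mathrm{Reg}_T\le\begin{cases}5\sqrt{hRT}&\text{in locally isolating games,}\\ 3(kR)^{1/3}T^{2/3}&\text{in other globally isolating games.}\end{cases}$$
For i.i.d. contexts, $\lceil\log_2T\rceil$ calls to a likelihood oracle give the same bounds, up to absolute constants, with $R=2(1+\log K)$.

Appendix B gives the proof. This establishes the upper bounds in Theorem 3.1.

### 3.2 Lower bounds for the remaining games

Fix an edge $e$ and an outcome $o_\star$ that no action in $N_e$ isolates. Take $\bar q$ and $v$ from Lemma 2.1(b), and put $\beta=\min_o\bar q_o$. For small $\epsilon>0$ let
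$$\xi_+=\bar q+\epsilon v,\qquad \xi_-=\bar q-\epsilon v .$$
For $\lambda\in(0,1)$, obtain $\xi_\lambda$ from $\bar q$ by multiplying entry $o_\star$ by $\lambda$ and rescaling the other entries by a common factor so that the sum is one. Given constants $\kappa<\frac12$ and $\Lambda\ge1$, define two laws on $\Xi=\{\xi_+,\xi_-,\xi_\kappa,\xi_{1/2}\}$:

| | $\xi_\kappa$ | $\xi_{1/2}$ | each of $\xi_+,\xi_-$ |
|---|---|---|---|
| $\pi$ | $\epsilon^2$ | $0$ | half of the remainder |
| $\nu$ | $\beta\epsilon^2/8$ | $\Lambda\epsilon^2$ | half of the remainder |

The true model takes independent values with law $\pi$ at the contexts $1,\dots,M$. The other models in the class, which we call *decoys*, resemble independent draws from $\nu^M$.

At a small hidden fraction of contexts the true model equals $\xi_\kappa$, and there the label $o_\star$ lowers its score sharply. Seeing the block $\{o_\star\}$ makes this state unlikely, but no other observation does. As a result, after any other observation the decoys have at least as high an expected score for *every* label.

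To state this precisely, let $\pi_B(\xi)\propto\pi(\xi)\,\xi(B)$ be the posterior after observing a nonempty set $B\subseteq[d]$. In particular $\pi_{[d]}=\pi$.

**Lemma 3.1 (Comparison at one context).** There are constants $\kappa,\Lambda,\epsilon_0,C_1$, depending only on the game, such that the following holds for $\epsilon\le\epsilon_0$. For every nonempty $B$ and every law $\mu$ on the support of $\pi$, some law $\mu'$ on $\Xi$ satisfies
$$\mathbb E_{\xi\sim\mu'}\log\xi_o\ge\mathbb E_{\xi\sim\mu}\log\xi_o\quad\text{for all }o\in[d],$$
$$\mathrm{KL}(\mu'\|\nu)\le C_1\mathrm{KL}(\mu\|\pi_B)+C_1\epsilon^2\,\mathbf 1\{B=\{o_\star\}\}.$$

#### 3.2.1 One set of decoys for all queries

A comparison of means is not enough, because the learner can concentrate its weights on a few contexts or spread them over many scales. The next lemma handles all weights at once. Let $\nu_{\min}$ be the smallest mass of $\nu$.

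**Lemma 3.2 (Decoys).** For $S\ge1$ there is $\mathcal D\subseteq\Xi^M$ with $\log|\mathcal D|=O(S+\log(M/\nu_{\min}))$ such that
$$\max_{q\in\mathcal D}W(q)\ge\mathbb E_{q\sim\mu}W(q)$$
for every score $W$ and every product law $\mu$ with $\mathrm{KL}(\mu\|\nu^M)\le S$.

**Lemma 3.3 (The true model stays hidden).** Let $s\ge1$ and take $\mathcal D$ from Lemma 3.2 with $S=2C_1s$. Suppose that at most $s/\epsilon^2$ of the nonempty sets $B_1,\dots,B_M$ equal $\{o_\star\}$. If $q^*\sim\bigotimes_j\pi_{B_j}$, then every score $W$ satisfies
$$\mathbb P\Big(W(q^*)>\max_{q\in\mathcal D}W(q)\Big)\le e^{-s}.$$

So the oracle for $\mathcal D\cup\{q^*\}$ is unlikely to disclose $q^*$ before the block $\{o_\star\}$ has been seen $s/\epsilon^2$ times. Until then each round costs order $\epsilon$. Seeing that block requires an action outside $N_e$, which typically costs a constant. Balancing $s/\epsilon^2$ against $\epsilon T$ gives the $T^{2/3}$ rate. If no action isolates $o_\star$, we take $\epsilon$ constant and obtain linear regret.

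Appendix C proves the three lemmas, the lower bounds, and the following extension.

**Corollary 3.1 (Online oracles).** Each class used in the lower bounds has an online supervised oracle with $R=O(\log K)$ for which those bounds still hold. The learner may use the likelihood oracle and any number of copies of the online oracle, with each example fed to a copy counted as one call.

## 4 Lower bounds for polynomial-time learners

Theorem 3.1 treats the class as a black box. We now consider explicit classes and drop that restriction. In this section the losses are rational.

**Assumption 4.1 (Learning parity with noise; Blum et al., 1993).** Fix any $\tau\in(0,\frac12)$. Let $\theta,x,x_1,x_2,\dots$ be independent and uniform in $\mathbb F_2^n$. Let $y_i$ be $\langle\theta,x_i\rangle$, flipped independently with probability $\tau$. Given $x$ and polynomially many pairs $(x_i,y_i)$, every polynomial-time algorithm predicts $\langle\theta,x\rangle$ with probability at most $\frac12+o(1)$.

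Two distributions $q^0,q^1\in\Delta(d)$ define the *parity class* $\{x\mapsto q^{\langle\theta,x\rangle}:\theta\in\mathbb F_2^n\}$.

**Theorem 4.1.** Let Assumption 4.1 hold, and let $T=T(n)\to\infty$ be a polynomial. In each case below, some parity class has a polynomial-time online supervised oracle with $R=O(n)$. On this class, every polynomial-time learner has the stated expected regret for uniform $\theta$ and uniform contexts.

(a) If the game is not globally isolating, the regret is $\Omega(T)$.

(b) Let $e=\{a,b\}$ be an edge such that no action in $N_e$ isolates $o_\star$. Suppose that $N_e$ is the set of optimal actions at some $\bar q$ with support $[d]\setminus\{o_\star\}$, and that $L_a$ and $L_b$ differ on this support. Then the regret is $\Omega(T^{2/3})$.

Appendix D gives the proof. Part (a) and Theorem 3.2 show that efficient supervised learning guarantees efficient sublinear regret exactly in the globally isolating games.

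Part (b) applies to Example 2, with $o_\star=(1,1)$ and $\bar q$ uniform on the other outcomes. In both examples the algorithm of Balagopalan et al. attains $O(\sqrt{nT})$ regret with an exponential-time oracle. Under Assumption 4.1, implementing their oracle is therefore strictly harder than supervised learning of the same class.

## 5 Conclusion and future work

Observability determines the regret attainable with a feedback oracle, and isolation determines the regret attainable with a supervised likelihood oracle. Both games in the experiments of Balagopalan et al. are locally isolating. Their $\sqrt T$ guarantee extends to such oracles in precisely the games with this property.

Theorem 3.1 does not cover oracles that accept negative weights or minimize other losses. We also do not know whether the $T^{2/3}$ bound for polynomial-time learners holds without the boundary condition in Theorem 4.1(b).

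# Appendix

## A Further discussion of related work

The closest positive result is due to Fotakis et al. (2021). They show that statistical-query learners transfer to coarse labels whenever the coarsening preserves the label distribution's identifiability. Example 1 has this property, so Theorem 4.1 shows that general learners need the stronger property of isolation.

The closest negative results are the oracle lower bounds of Hazan and Koren (2016) and the separation of reinforcement learning from regression by Golowich et al. (2024). Neither classifies feedback structures. Hiding one hypothesis from an optimization oracle follows the former. The contrast between noiseless and noisy parities is classical (Blum et al., 1993; Kearns, 1998).

Algorithm 1 uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which Balagopalan et al. brought to partial monitoring. Its epochs follow Simchi-Levi and Xu (2022). Lemma 3.2 is a nonasymptotic form of the link between random convex hulls and large deviations studied by Dyer et al. (1992).

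## B Proof of Theorem 3.2

In a given round let $r=\|\hat q-q^*(x_t)\|_1$. Each predicted loss is accurate to within $r/2$. Hence the greedy action $a$ has gap at most $(r-\hat g)_+$, and each action in $N_e$ has gap at most $\hat g+r$. The expected regret of the round is therefore at most
$$p(\hat g+r)+(r-\hat g)_+\quad\text{(local case)},\qquad \eta+r\quad\text{(global case)}.\tag{1}$$

### B.1 Online oracle

A round is kept with probability $p/|N|$, independently of its outcome. The kept examples thus form a stream as in Definition 2.3, and
$$\mathbb E\sum_tp_tr_t^2\le4R\max|N|.$$

In the local case $p\hat g\le\eta$, and the AM–GM inequality gives
$$pr\le\eta+\frac{pr^2}{4\eta},\qquad r\le\eta+\hat g+\frac{r^2}{4(\eta+\hat g)}=\eta+\hat g+\frac{pr^2}{4\eta}.$$
By (1), the regret is at most $3\eta T+2hR/\eta$. Take $\eta=\sqrt{hR/T}$.

In the global case take $\eta=(kR/T)^{1/3}$. The claim is trivial if $\eta>1$. Otherwise $r\le\eta+r^2/(4\eta)$ bounds the regret by $2\eta T+kR/\eta^2$, as required.

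### B.2 Likelihood oracle

Epoch $i\ge1$ has length $n_i=2^i$ and uses a fixed predictor $\hat q_i$ and parameter $\eta_i$. Let $\hat q_1$ be uniform. Let $\hat q_{i+1}$ be the oracle's answer on the examples kept in epoch $i$, with unit weights. Write $p_i,\hat g_i,r_i$ for the resulting functions of the context.

Condition on the earlier epochs. Record a round of epoch $i$ as $(x,o)$ if it is kept, and as $(x,\perp)$ otherwise. The records are i.i.d. The squared Hellinger distance between their laws under $q$ and $q^*$ is
$$H(q)=\mathbb E_x\Big[\frac{p_i(x)}{|N|}\,D_{\mathrm H}^2\big(q(x),q^*(x)\big)\Big].$$
Apply Markov's inequality to the square root of the likelihood ratio. It shows that $q$ scores at least as well as $q^*$ with probability at most $e^{-n_iH(q)/2}$. A union bound and integration give $\mathbb EH(\hat q_{i+1})\le R/n_i$. Hence
$$\mathbb E[p_ir_{i+1}^2]\le4R\max|N|/n_i.\tag{2}$$

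In the global case take $\eta_i=\min\{1,(kR/n_i)^{1/3}\}$. Then (2) and $r_{i+1}\le2$ give $\mathbb Er_{i+1}\le2\eta_i$. Summing (1) over the epochs proves the claim.

In the local case take $\eta_i=\sqrt{hR/n_i}$. Let $g(x)$ be the difference between the two smallest true losses in $\Pi$, so that $|\hat g_i-g|\le r_i$. Put $z_i=(r_i-g/2)_+$. Then
$$\hat g_i\le\tfrac32g+z_i,\qquad r_i\le\hat g_i+2z_i.\tag{3}$$
By AM–GM, $r_{i+1}\le(\eta_i+\hat g_i)/8+2p_ir_{i+1}^2/\eta_i$. Combining this with (2) and the first part of (3) yields
$$\mathbb Ez_{i+1}\le(\eta_i+\mathbb Ez_i)/8+8\eta_i .$$
Since $z_1\le2\le16\eta_1$ and $\eta_i=\sqrt2\,\eta_{i+1}$, induction gives $\mathbb Ez_i\le16\eta_i$. By (1) and the second part of (3), a round of epoch $i$ has expected regret at most $2\eta_i+4\mathbb Ez_i\le66\eta_i$. Summing over the epochs completes the proof. ∎

## C Proofs of the oracle lower bounds

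### C.1 Proof of Lemma 3.1

In this proof the constants in $O(\cdot)$ depend only on $\bar q$ and $v$. We choose $\Lambda$ first, then $\kappa$, and then $\epsilon_0$.

Under $\pi$, the outcome lies in $B$ with probability $(1-\epsilon^2)\bar q(B)+\epsilon^2\xi_\kappa(B)$. Since $\bar q(B)\ge\beta$,
$$\pi_B(\xi_\pm)=\tfrac12+O(\epsilon),\qquad \pi_B(\xi_\kappa)=O(\epsilon^2).\tag{4}$$
If $B\ne\{o_\star\}$, then $B$ contains another outcome, so $\xi_\kappa(B)\ge\beta$ and
$$\pi_B(\xi_\kappa)\ge\beta\epsilon^2.\tag{5}$$

**Case 1: $B=\{o_\star\}$ or $\mathrm{KL}(\mu\|\pi_B)\ge\beta\epsilon^2/4$.** By (4), each of the four terms of $\chi^2(\pi_B\|\nu)$ is at most a constant times $\epsilon^2$. Thus $\chi^2(\pi_B\|\nu)\le C\epsilon^2$, with $C$ depending on $\bar q$, $v$ and $\Lambda$. The variational inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\pi_B)+\log\mathbb E_{\pi_B}e^f$ gives
$$\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu\|\pi_B)+\mathbb E_\mu\log\frac{\pi_B}{\nu}\le2\,\mathrm{KL}(\mu\|\pi_B)+C\epsilon^2 .$$
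So $\mu'=\mu$ works with $C_1=2+4C/\beta$.

**Case 2: all other $B$ and $\mu$.** We show that $\mu'=\nu$ works. Since $D_{\mathrm H}^2\le\mathrm{KL}$, we have $|\sqrt{\mu(\xi)}-\sqrt{\pi_B(\xi)}|\le\sqrt\beta\,\epsilon/2$ for every $\xi$. By (4) and (5),
$$\mu(\xi_\pm)=\tfrac12+O(\epsilon),\qquad \beta\epsilon^2/4\le\mu(\xi_\kappa)=O(\epsilon^2).$$
Let $f_o(\xi)=\log(\xi_o/\bar q_o)$ and $\varphi=\bar q_{o_\star}$. We have $f_o(\xi_\pm)=\pm\epsilon v_o/\bar q_o+O(\epsilon^2)$. Hence the points $\xi_\pm$ together contribute at most $C_0\epsilon^2$ in absolute value to each of $\mathbb E_\mu f_o$ and $\mathbb E_\nu f_o$. Here $C_0$ depends only on $\bar q$ and $v$. Enlarge it so that $\mu(\xi_\kappa)\log\frac1{1-\varphi}\le C_0\epsilon^2$ as well.

For $o\ne o_\star$ we have $0\le f_o(\xi_\kappa)\le\log\frac1{1-\varphi}$, and therefore
$$\mathbb E_\nu f_o-\mathbb E_\mu f_o\ge\Big(\Lambda\log\frac{1-\varphi/2}{1-\varphi}-3C_0\Big)\epsilon^2 .$$
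Choose $\Lambda\ge1$ to make this nonnegative. For the remaining outcome,
$$\mathbb E_\nu f_{o_\star}-\mathbb E_\mu f_{o_\star}\ge\Big(\frac\beta8\log\frac1\kappa-\Lambda\log2-2C_0\Big)\epsilon^2 .$$
Choose $\kappa<\frac12$ to make this nonnegative.

Finally, take $\epsilon_0\le\frac14$ small enough that the four points are distinct, $\nu(\xi_\pm)\ge\frac14$, and the entries of $\xi_\pm$ are at least $\beta/2$. Then every entry of every point of $\Xi$ is at least $\kappa\beta$, and $\nu_{\min}=\beta\epsilon^2/8$. ∎

### C.2 Proof of Lemma 3.2

Write $W(q)=\sum_jW_j(q(j))$ and $Z_j=\max_\Xi W_j-W_j(q(j))\ge0$. Let $j_0$ maximize $\mathbb E_\mu Z_j$, and call the maximum $z$. Obtain $\tilde\mu$ from $\mu$ by fixing coordinate $j_0$ at a maximizer of $W_{j_0}$. Consider the set
$$U=\{q:W(q)\ge\mathbb E_\mu W\}=\Big\{q:\sum_jZ_j\le z+\sum_{j\ne j_0}\mathbb E_\mu Z_j\Big\}.$$
If $z=0$, then $\tilde\mu(U)=1$. Otherwise Lemma E.1, applied to $(Z_j/z)_{j\ne j_0}$, gives $\tilde\mu(U)\ge1/13$. By data processing,
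$$\frac1{13}\log\frac1{\nu^M(U)}-\log2\le\mathrm{KL}(\tilde\mu\|\nu^M)\le S+\log\frac1{\nu_{\min}}.$$
So $\nu^M(U)\ge\delta:=(e^{-S}\nu_{\min}/2)^{13}$.

In the coordinates $\log q(j)_o$, the set $U$ is cut out by a halfspace of $\mathbb R^{Md}$. Such sets have VC dimension at most $Md+1$. Lemma E.2 provides a set $\mathcal D$ of the stated size that meets all of them with mass at least $\delta$. ∎

### C.3 Proof of Lemma 3.3

Let $P=\bigotimes_j\pi_{B_j}$. We first find a product law $\mu$ with
$$\mathrm{KL}(\mu\|P)\le s,\qquad P(W>\mathbb E_\mu W)\le e^{-s}.$$
For $u\ge0$, the tilted law $\mu_u\propto e^{uW}P$ is a product. Its divergence from $P$ is continuous in $u$ and starts at zero.

If the divergence equals $s$ at some $u$, take $\mu=\mu_u$. On the event $W>\mathbb E_\mu W$ we then have $\mu/P\ge e^s$, which gives the bound. If the divergence never reaches $s$, take $\mu=\lim_{u\to\infty}\mu_u$. Then $\mathbb E_\mu W$ is the maximum of $W$ on the support of $P$, so the event has probability zero.

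Apply Lemma 3.1 to each factor of $\mu$, and let $\mu'$ be the product of the results. Then $\mathrm{KL}(\mu'\|\nu^M)\le2C_1s$. Because the weights are nonnegative, $\mathbb E_{\mu'}W\ge\mathbb E_\mu W$. Lemma 3.2 now gives $\max_{\mathcal D}W\ge\mathbb E_\mu W$. ∎

### C.4 Lower bounds in Theorem 3.1

After reducing $\epsilon_0$, there is $c_0\ge\epsilon_0$ such that all actions outside $N_e$ have gap at least $c_0$ under both $\xi_+$ and $\xi_-$. An action with loss row $\lambda L_a+(1-\lambda)L_b$ has gap at least $\lambda\epsilon$ under $\xi_+$ and at least $(1-\lambda)\epsilon$ under $\xi_-$. Thus
$$\text{every action has gap at least }\epsilon/2\text{ under }\xi_+\text{ or under }\xi_-.\tag{6}$$
Call a round with gap at least $\epsilon/2$ a *mistake*.

**The instance.** Suppose that the game is not locally isolating. If some outcome is isolated by no action, use it as $o_\star$, with any edge, and set $\epsilon=\epsilon_0$. Otherwise set $\epsilon=\epsilon_0(s/T)^{1/3}$. The value $s\in[6,T]$ is fixed below.

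Contexts are uniform on $[M]$ with $M=8T^2$. Take $\mathcal D$ from Lemma 3.3, draw $q^*\sim\pi^M$, and let $\mathcal Q=\mathcal D\cup\{q^*\}$. Call a query a *hit* if $W(q^*)>\max_{\mathcal D}W$. The oracle returns $q^*$ on a hit. Otherwise it returns the first maximizer in a fixed ordering of $\mathcal D$. It suffices to bound the regret averaged over $q^*$.

By Lemma 3.2, $\log|\mathcal Q|\le C_2(s+\log T)$ for a game constant $C_2\ge1$. Set
$$s=\frac{\log K}{2C_2},\qquad c_{\mathcal G}=\frac1{4C_2},\qquad C_{\mathcal G}=20C_2 .$$
Then $6\le s\le T$, $|\mathcal Q|\le K$, and $Je^{-s}\le e^{-s/2}\le1/16$.

**The blind run.** Run a second copy of the learner with the same contexts, outcomes and internal randomness, but answer its queries from $\mathcal D$ alone. This *blind* run agrees with the real run until the first hit.

Condition on a history of the blind run, including its internal randomness, in which no context has repeated. Its likelihood depends on $q^*$ only through one factor $q^*(x_t)(B)$ for each observed block $B$. So the posterior of $q^*$ is $\bigotimes_j\pi_{B_j}$, where $B_j$ is the block seen at context $j$, or $[d]$ if none was seen.

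The next query is determined by this history. By Lemma 3.3, it is a hit with probability at most $e^{-s}$, provided $\{o_\star\}$ has been seen at most $s/\epsilon^2$ times.

Let $Y$ count the appearances of $\{o_\star\}$ in the real run, and let $F$ be the event that the two runs differ. Some context repeats with probability at most $T^2/(2M)=1/16$. Considering the first hit, we obtain
$$\mathbb P(F)\le Je^{-s}+\tfrac1{16}+\mathbb P(Y>s/\epsilon^2)\le\tfrac18+\mathbb P(Y>s/\epsilon^2).\tag{7}$$

In the blind run, the value of $q^*$ at a new context has law $\pi$ and is independent of the chosen action. By (6), each blind round is a mistake with probability at least $(1-T/M)(1-\epsilon^2)/2\ge3/8$. The real run therefore satisfies
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\epsilon T}2\Big(\frac38-\mathbb P(F)\Big).\tag{8}$$

**The linear bound.** If no action isolates $o_\star$, then $Y=0$. Now (7) and (8) give $\mathbb E\,\mathrm{Reg}_T\ge\epsilon_0T/8$.

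**The $T^{2/3}$ bound.** Each appearance of $\{o_\star\}$ comes from an action outside $N_e$. That action has gap at least $c_0$ unless $q^*(x_t)=\xi_\kappa$. So $\mathbb EY\le\mathbb E\,\mathrm{Reg}_T/c_0+\epsilon^2T$. Since $\epsilon^4T/s\le\epsilon_0^4\le1/16$, Markov's inequality gives
$$\mathbb P(Y>s/\epsilon^2)\le\frac{\epsilon^2\,\mathbb E\,\mathrm{Reg}_T}{c_0s}+\frac1{16}.$$
Either the first term exceeds $1/16$, or (7) gives $\mathbb P(F)\le1/4$. Using (8) in the second case,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{16}\min\Big\{\frac{c_0s}{\epsilon^2},\ \epsilon T\Big\}=\Omega\big(T^{2/3}\log^{1/3}K\big).$$

**The square-root bound.** This is the usual hypercube argument, and it applies to any edge of any nontrivial game. Take $M=\lfloor\log_2K\rfloor$ uniform contexts, $\mathcal Q=\{\xi_+,\xi_-\}^M$, and $q^*$ uniform on $\mathcal Q$. The oracle does not depend on $q^*$.

Changing one coordinate of $q^*$ changes the law of the history by a KL divergence of $O(\epsilon^2T/M)$. Let $\epsilon$ be a sufficiently small constant multiple of $\sqrt{M/T}$. Pinsker's inequality then bounds the total variation distance by $1/2$. By (6), each round is a mistake with probability at least $1/4$. The regret is at least $\epsilon T/8=\Omega(\sqrt{T\log K})$. ∎

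### C.5 Proof of Corollary 3.1

For the hypercube class, use the Bayes mixture over $\mathcal Q$ with a uniform prior. It has bound $\log K$ and does not depend on $q^*$.

For $\mathcal D\cup\{q^*\}$, predict with the uniform Bayes mixture over $\mathcal D$ until the examples received so far, with unit weights, form a hit. Then restart with the uniform Bayes mixture over $\mathcal Q$.

Each mixture has log-loss regret at most $\log K$ against its own class. Before the example that causes the hit, some decoy scores at least as well as $q^*$. That example costs at most $\log\frac1{\kappa\beta}$. So on every sequence, the regret against every member of $\mathcal Q$ is at most $R=2\log K+\log\frac1{\kappa\beta}$. Taking expectations and using $D_{\mathrm H}^2\le\mathrm{KL}$ verifies Definition 2.3.

Until a hit occurs, the outputs depend only on $\mathcal D$ and the examples. Count each prefix fed to each copy as one query. Appendix C.4 then applies unchanged. ∎

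## D Proof of Theorem 4.1

**The supervised oracle.** In both parts we will have $q^0_{o_\star}=0<q^1_{o_\star}$. A label $o_\star$ at context $x$ then certifies that $\langle\theta,x\rangle=1$. The oracle stores these equations. Using Gaussian elimination, it predicts $q^1$ when they imply $\langle\theta,x\rangle=1$, and it predicts $q^0$ otherwise.

The prediction is wrong only if $\langle\theta,x\rangle=1$ and $x$ lies outside the span of the stored contexts. In that case the rank increases with probability $q^1_{o_\star}$. The expected number of wrong predictions is at most $n/q^1_{o_\star}$, so the oracle has bound
$$R=n\,D_{\mathrm H}^2(q^0,q^1)/q^1_{o_\star}.\tag{9}$$

**Simulating feedback.** Let $P_0,P_1$ be two laws on symbols with the same support. Suppose that their ratios in both directions are at most $(1-\tau)/\tau$. Given a noisy parity label $y$, draw a symbol from the probability distribution
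$$\frac{(1-\tau)P_y-\tau P_{1-y}}{1-2\tau}.$$
Averaging over the noise shows that this symbol has law $P_{\langle\theta,x\rangle}$.

Suppose that the feedback of every action can be produced in this way. We can then simulate the learner up to a uniformly random round and present the challenge $x$ in that round. By Assumption 4.1, any efficient rule that converts the action into a guess of $\langle\theta,x_t\rangle$ is wrong in at least $(\frac12-o(1))T$ simulated rounds in expectation.

**Part (a).** Let $o_\star$ be isolated by no action. Choose a rational $q^0$ with support $[d]\setminus\{o_\star\}$, generic in the sense that actions tied at $q^0$ have equal losses on that support. Among the actions optimal at $q^0$, let $a$ have the smallest loss at $o_\star$. Then $L_a\le L_c$ entrywise for every $c$ optimal at $q^0$.

By nontriviality, $a$ is suboptimal at some rational $q^1$ of full support. Hence no action is optimal at both $q^0$ and $q^1$. By (9), $R=O(n)$.

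Every block has positive probability under both distributions, so the simulation works for some constant $\tau>0$. Guess $0$ exactly when the action is optimal at $q^0$. Each wrong guess comes with a gap bounded below by a positive constant. The regret is therefore $\Omega(T)$.

**Part (b).** The conditions on $\bar q$ are rational linear equations and strict inequalities, so we may take it rational. On its support, $L_a-L_b$ is nonzero and has mean zero, so it is not constant. There is thus a rational $v$ with $v_{o_\star}=0$, $\sum_ov_o=0$ and $(L_a-L_b)v=1$.

Let $\delta_{o_\star}$ be the point mass at $o_\star$ and let $\epsilon=1/\lceil T^{1/3}\rceil$. Put
$$q^0=\bar q+\epsilon v,\qquad \tilde q=\bar q-\epsilon v,\qquad q^1=(1-\epsilon^2)\tilde q+\epsilon^2\delta_{o_\star}.$$
Then $D_{\mathrm H}^2(q^0,q^1)=O(\epsilon^2)$, and (9) gives $R=O(n)$.

For large $n$, actions outside $N_e$ have gap at least a constant $c_0>0$ under both $q^0$ and $q^1$. Also $(L_a-L_b)q^0=\epsilon$ and $(L_a-L_b)q^1\le-\epsilon/2$. So every action has gap at least $\epsilon/4$ under one of the two. Guess $0$ exactly when the action's gap under $q^0$ is below $\epsilon/4$. Each wrong guess then costs at least $\epsilon/4$.

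Modify the environment by using $\tilde q$ in place of $q^1$ whenever the action is outside $N_e$. Every block of an action in $N_e$ has positive mass under $\bar q$. Hence, for each action, the two modified feedback laws have the same support and ratios tending to one. The modified environment can be simulated with $\tau=1/4$.

Couple the real and modified runs. Each play outside $N_e$ separates them with probability at most $\epsilon^2$. So they differ with probability at most $\epsilon^2\,\mathbb E\,\mathrm{Reg}_T/c_0$. Either $\mathbb E\,\mathrm{Reg}_T\ge c_0/(4\epsilon^2)$, or the real run makes at least $(\frac14-o(1))T$ wrong guesses in expectation. In both cases the regret is $\Omega(T^{2/3})$. ∎

## E Auxiliary lemmata

**Lemma E.1 (Feige, 2006).** If $X_1,\dots,X_n$ are independent and nonnegative, each with mean at most $1$, then $\mathbb P\big(\sum_iX_i<1+\sum_i\mathbb EX_i\big)\ge1/13$.

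**Lemma E.2 (Haussler and Welzl, 1987; Blumer et al., 1989).** Let a family of subsets of a finite probability space have VC dimension at most $V\ge1$, and let $\delta\le1/2$. Some set of $O((V/\delta)\log(V/\delta))$ points meets every member of the family that has mass at least $\delta$.

**Proof of Lemma 2.1.** Interiors are taken relative to the affine hull of $\Delta(d)$.

(a) The set of $q$ for which the claim holds is closed. We may therefore assume that $q$ is interior to $\mathcal C_a$ for some $a\in\Pi$. Let $c$ be the second-best action of $\Pi$ at $q$. Choose a generic interior point $q'$ of $\mathcal C_c$, so that the segment $[q,q']$ avoids all intersections of cells that have dimension at most $d-3$.

The last point $q''$ of this segment in $\mathcal C_a$ then lies in $\mathcal C_b$ for some edge $\{a,b\}$, and $q''\ne q'$. We have $(L_b-L_c)q''\le0\le(L_b-L_c)q'$. By linearity, $(L_b-L_c)q\le0$.

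(b) The linear function $D=L_a-L_b$ is negative inside $\mathcal C_a$ and positive inside $\mathcal C_b$. This gives $v$. It also shows that the affine hull of $\mathcal C_a\cap\mathcal C_b$, namely $\{q:\sum_oq_o=1,\ Dq=0\}$, contains a point with positive entries.

Take $\bar q$ in the relative interior of $\mathcal C_a\cap\mathcal C_b$. A linear function that is nonnegative on this intersection and zero at $\bar q$ vanishes on the whole hull. Applied to the coordinates, this shows that $\bar q$ has positive entries. Applied to $L_c-L_a$ for an action $c$ optimal at $\bar q$, it gives $L_c=L_a-\lambda D$ for some $\lambda$.

Optimality of $a$ and $b$ in their cells forces $0\le\lambda\le1$, so $c\in N_e$. Conversely, every action in $N_e$ is optimal at $\bar q$. ∎
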